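# Multiplicative and Additive Integrality Gaps for the Stochastic Bin Packing Problem with Normally Distributed Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastic bin packing problem (SBPP), items of random size are assigned to as few unit bins as possible, and each bin may overflow with probability at most $\varepsilon$. We study independent, normally distributed sizes with positive means and $0<\varepsilon<1/2$, and ask how much is lost by the pattern-based linear relaxation that underlies column generation. For deterministic sizes this relaxation is asymptotically exact. For the SBPP, we prove that its asymptotic integrality gap is exactly $4/3$: its value $z_{LP}$ satisfies $OPT\le \frac43 z_{LP}+C$ with an absolute constant $C$, and arbitrarily large instances have $OPT=\frac43 z_{LP}$. If patterns may repeat items, the asymptotic gap is exactly $2$. We also determine the influence of the precision of the data. If $\varepsilon$ is fixed and all means and variances are multiples of $1/D$, then the largest additive gap of either relaxation is $\Omega(D^{2/3})$ and $\mathcal O(D^{2/3}\log D)$.

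*Keywords:* Cutting and Packing, Stochastic Bin Packing Problem, Integrality Gap, Column Generation, Normal Distribution, Lattice Polygons

## 1. Introduction

The *bin packing problem (BPP)* asks for the smallest number of unit bins that hold a given list of items. Many exact methods for it rest on the pattern-based model of Gilmore and Gomory [10], whose linear relaxation is very strong. If its value is $z$, then $z+\mathcal O(\log z)$ bins suffice [13]. The *modified integer round-up property (MIRUP)*, stating that $\lceil z\rceil+1$ bins suffice, was a long-standing conjecture [18]. It was refuted only in 2026 [16], and the gaps constructed in [17] grow like $\sqrt{\log n/\log\log n}$ in the number $n$ of items.

In server consolidation, jobs must be placed before their workloads are known. Modeling the workloads as independent normal variables, and tolerating a small overload probability on each server, leads to the *stochastic bin packing problem (SBPP)* [2, 5, 15]. Martinovic and Selch [15] derive lower bounds, heuristics and linearized assignment models for it. They observe that its capacity condition is not an ordinary knapsack constraint, and they close by proposing to transfer column generation and flow-based models from the BPP. Branch-and-price methods for this and related chance-constrained problems are studied in [20, 21], but we are not aware of a worst-case analysis of the underlying bound. This raises the question treated here: *how much of the strength of the pattern relaxation survives the passage from the BPP to the SBPP?*

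**Remark 1.** *The literature uses two pattern relaxations. In the first, with value $z_{LP}$, a pattern is a set of items, as in [15]. In the second, with value $z_{CS}$, a pattern may repeat an item, as is usual for cutting stock problems. For the BPP the two values are asymptotically equal. For the SBPP they are not.*

Throughout, the item sizes are independent and normal with positive means, and $0<\varepsilon<1/2$. The main results are the following:

- For every $m$ there is an instance with $z_{LP}=3m/2$ and $OPT=2m$. MIRUP already fails for twelve items whose data have three decimal places. (→ Subsect. 3.1)
- Every instance satisfies $OPT\le\frac43z_{LP}+C$ with an absolute constant $C$, so the asymptotic gap is exactly $4/3$. For $z_{CS}$ it is exactly $2$, which is also the worst-case ratio of the fractional next fit bound in [15]. (→ Subsect. 3.2)
- For fixed $\varepsilon$ and means and variances that are multiples of $1/D$, the capacity condition is a disjunction of $\Theta(D^{2/3})$ knapsack constraints in the total mean and variance, and this order is optimal. The largest additive gap is of order $D^{2/3}$, up to a factor $\log D$. (→ Sect. 4)

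## 2. Preliminaries and Notation

Let $q:=q_{1-\varepsilon}>0$ be the $(1-\varepsilon)$-quantile of $\mathcal N(0,1)$. Item $i\in I=\{1,\dots,n\}$ has distribution $\mathcal N(\mu_i,\sigma_i^2)$ with $\mu_i>0$, and we represent it by the vector $v_i:=(\mu_i,q^2\sigma_i^2)$. For a multiset $Q$ of items, $Q(i)$ is the multiplicity of $i$, and $v(Q):=\sum_iQ(i)v_i$. The multiset $3Q$ arises by tripling all multiplicities.

**Definition 1.** *A multiset $Q$ with $v(Q)=(a,b)$ is called feasible if*
$$a+\sqrt b\le 1. \tag{1}$$
*A feasible set of items is called a pattern.*

For a set of items, (1) says precisely that the overflow probability is at most $\varepsilon$. We assume that every single item is feasible, and $OPT$ denotes the smallest number of patterns that partition $I$. With one variable for each pattern $P$, we obtain the

**Pattern Relaxation for the SBPP**
$$z_{LP}=\sum_P x_P\to\min\qquad\text{s.t.}\qquad \sum_{P\ni i}x_P=1\quad(i\in I),\qquad x\ge0. \tag{2}$$

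**Definition 2.** *A fractional cover of $J\subseteq I$ consists of finitely many multisets $Q$ of items from $J$, with weights $y_Q\ge0$, such that the coverage $\sum_Qy_QQ(i)$ is at least $1$ for every $i\in J$. Its weight is $\sum_Qy_Q$. We write $z_{CS}$ for the minimum weight of a fractional cover of $I$ by feasible multisets.*

Clearly $z_{CS}\le z_{LP}\le OPT$. The *asymptotic gap* of a relaxation is the limit superior of the ratio between $OPT$ and its value, as this value tends to infinity.

We measure the *load* of a vector $(a,b)\in\mathbb R_+^2$ by
$$s(a,b):=\tfrac14\left(\sqrt b+\sqrt{b+4a}\right)^2,$$
and abbreviate $s_i:=s(v_i)$ and $s(Q):=s(v(Q))$. The function $s$ is continuous, non-decreasing in both arguments and positively homogeneous. For $t\in(0,1]$ we also use the linear function
$$\ell_t(a,b):=\frac{2ta+b}{t(2-t)}.$$

**Lemma 2.** *Let $v=(a,b)$ and $w$ belong to $\mathbb R^2_+$.*

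*(a) Condition (1) is equivalent to $s(v)\le1$.*

*(b) $a+b\le s(v)\le\frac43(a+b)$.*

*(c) $\sqrt{s(v+w)}\le\sqrt{s(v)}+\sqrt{s(w)}$.*

*(d) $s(v+w)\ge s(v)+s(w)$.*

*(e) For every $m\in\mathbb N$, we have $s(v)\le\min_{1\le j\le m}\ell_{j/m}(v)\le(1+1/m)\,s(v)$.*

*Proof.* We may assume $v\ne0$. The number $r=\sqrt{s(v)}$ is the positive root of $r^2-\sqrt b\,r-a=0$. With $u:=\sqrt b/r\in[0,1]$, this gives
$$v=s(v)\cdot(1-u,\,u^2). \tag{3}$$
Hence $a+\sqrt b=(1-u)r^2+ur$, which is at most $1$ if and only if $r\le1$. This proves (a). Claim (b) follows from $3/4\le1-u+u^2\le1$, and (c) follows from the subadditivity of the square root.

Inserting (3) into $\ell_t$ yields
$$\ell_t(v)=s(v)\left(1+\frac{(t-u)^2}{t(2-t)}\right).$$
Thus $s=\inf_{0<t\le1}\ell_t$, and an infimum of linear functions satisfies (d). For (e), take the smallest positive multiple $t$ of $1/m$ with $t\ge u$. Then $(t-u)^2\le1/m^2$ and $t(2-t)\ge1/m$. □

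**Remark 3.** *The number $1/s_i$ is the real solution $N$ of $N\mu_i+q\sqrt N\sigma_i=1$, so $s_i$ is a continuous version of the effective size of Chen et al. [4]. The functions $\ell_t$ express the familiar tangent estimate for the square root, and the factor in (b) also appears in [5].*

## 3. Lower and Upper Bounds

### 3.1. Lower Bounds

Disjoint triangles are the standard example of a linear additive gap in set covering [7]. The BPP avoids them because an item can always be replaced by a smaller one. In the SBPP, arbitrarily many items can be mutually incomparable.

**Definition 3.** *A family of item types $(\mu_j,\sigma_j^2)$, $j=1,\dots,m$, is called separated if all $\mu_j>1/3$ and two items fit into a common bin exactly when they have the same type.*

**Lemma 4.** *Consider a separated family of $m$ types. With three items of each type, $z_{LP}=3m/2$ and $OPT=2m$. With one item of each type, $z_{CS}=m/2$ and $OPT=m$.*

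*Proof.* A feasible multiset has at most two elements, so $z_{CS}\ge n/2$. In the first instance, give weight $1/2$ to each of the three pairs within a type. In the second, give weight $1/2$ to each multiset $\{i,i\}$. Different types never share a bin, which gives the values of $OPT$. □

**Example 1.** *For $\varepsilon=0.05$, the four types in Tab. 1 are separated. Three items of each type give $z_{LP}=6$ and $OPT=8$, which violates MIRUP.*

Table 1: Four types, and the left-hand side of (1) for each pair of types (rounded)

| type | $\mu$ | $\sigma^2$ | with 1 | with 2 | with 3 | with 4 |
|---|---|---|---|---|---|---|
| 1 | 0.463 | 0.001 | **0.9996** | 1.0030 | 1.0121 | 1.0317 |
| 2 | 0.436 | 0.003 | | **0.9994** | 1.0025 | 1.0166 |
| 3 | 0.402 | 0.007 | | | **0.9986** | 1.0048 |
| 4 | 0.348 | 0.017 | | | | **0.9993** |

**Theorem 5.** *For every $\varepsilon\in(0,1/2)$, there are separated families of any size. Hence the asymptotic gap is at least $4/3$ for $z_{LP}$ and at least $2$ for $z_{CS}$.*

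*Proof.* Choose distinct $u_1,\dots,u_m\in(0,1/3)$, and let type $j$ have the vector $\frac12(1-u_j,u_j^2)$. For two items of types $j$ and $k$, the left-hand side of (1) is
$$1-\frac{u_j+u_k}{2}+\sqrt{\frac{u_j^2+u_k^2}{2}}.$$
This equals $1$ if $j=k$ and exceeds $1$ otherwise. Lemma 4 gives the remaining claims. □

### 3.2. Upper Bounds

The following results are closest to our question:

- For the SBPP, offline algorithms with asymptotic ratio $2$ are given in [2, 5, 15]. The one in [15] sorts the items by non-increasing $\sigma_i^2/\mu_i$ and fills one bin after another until (1) is tight, splitting an item whenever necessary. The resulting number $lb_3$ of bins satisfies $lb_3\le OPT\le2\,lb_3-1$ [15, Theorem 12 and Lemma 14].
- For the BPP, Chan, Simchi-Levi and Bramel [3] proved $OPT\le\frac43\lceil z_{LP}\rceil$. By [13], that factor is not tight asymptotically.
- For set covering problems with a replacement order, Eisenbrand et al. [7] bound the additive gap in terms of the width of the order. For the SBPP, this width can be linear in $n$.

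The first of these results already settles the weaker relaxation.

**Theorem 6.** *Every instance satisfies $lb_3\le z_{CS}+3$ and $OPT\le2z_{CS}+5$. Hence the asymptotic gap of $z_{CS}$ is exactly $2$.*

*Proof.* Lemma 2(a) and (d) give $\sum_is_i\le z_{CS}$. Write $v_i=s_i(1-u_i,u_i^2)$ as in (3). Since $q^2\sigma_i^2/\mu_i=u_i^2/(1-u_i)$, the algorithm above processes the items by non-increasing $u_i$.

Consider any of its bins except the last. Let it contain the fractions $\theta_i$ of the items, and put $\lambda:=\sum_i\theta_is_i$, so that $\lambda\le1$ by Lemma 2(d). Let $u^-$ and $u^+$ be the extreme values of $u_i$ in this bin, and let $\Delta:=u^+-u^-$. As (1) is tight,
$$1\le\lambda(1-u^-)+\sqrt\lambda\,u^+\le\sqrt\lambda\,(1+\Delta).$$
Thus $\lambda\ge(1+\Delta)^{-2}\ge1-2\Delta$. Because of the sorting, the values $\Delta$ of all bins add up to at most $1$. Therefore $\sum_is_i\ge(lb_3-1)-2$, which proves the first inequality. The second follows from $OPT\le2\,lb_3-1$, and Theorem 5 shows that the factor $2$ is tight. □

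To go below $2$, we need two rounding lemmas. The first splits a problem with several alternative knapsack constraints into ordinary BPP instances. It uses the slot construction of Shmoys and Tardos [19].

**Lemma 7.** *Let sizes $p_{ij}>0$ and capacities $\kappa_j\ge0$ be given for $i\in J$ and $j=1,\dots,m$. Call a multiset $Q$ $j$-admissible if $\sum_iQ(i)p_{ij}\le\kappa_j$. Suppose that $J$ has a fractional cover of weight $W$ in which every multiset is $j$-admissible for some $j$. Then $J$ can be partitioned into sets $J_1,\dots,J_m$ such that $J_j$ has a fractional cover of weight $W_j$ by $j$-admissible multisets, and $\sum_jW_j\le W+m$.*

*Proof.* Attach each multiset to one index for which it is admissible. Let $d_{ij}$ be the coverage of $i$ by the multisets attached to $j$. For each $j$, list the items with $d_{ij}>0$ by non-increasing $p_{ij}$. Give them consecutive half-open intervals $T_{ij}$ of length $d_{ij}$, starting at $0$.

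For $r\ge1$, join item $i$ to the *slot* $(j,r)$ if $T_{ij}$ meets $[r-1,r)$. The intervals of any $k$ items have total length at least $k$, so these items are joined to at least $k$ slots. By Hall's theorem, every item can be matched to a slot of its own. Let $J_j$ consist of the items matched to slots $(j,r)$.

Now modify each multiset attached to $j$ as follows. For every occurrence of an item $i$, draw a uniform point of $T_{ij}$. If it lies in $[r-1,r)$, replace the occurrence by the item matched to $(j,r+1)$, or delete it if there is no such item. The new item does not precede $i$ in the list, so every outcome is $j$-admissible. Distribute the weight of the multiset over the outcomes according to their probabilities.

If an item is matched to $(j,r+1)$ with $r\ge1$, then the intervals fill $[r-1,r)$. Its new coverage is therefore
$$\sum_{i:\,d_{ij}>0} d_{ij}\cdot\frac{|T_{ij}\cap[r-1,r)|}{d_{ij}}=1.$$
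An item matched to $(j,1)$ is covered by a singleton of weight $1$, which is admissible because $d_{ij}>0$. □

For $\theta\in(0,1)$, call a multiset $Q$ *$\theta$-loose* if it consists of one copy of one item or satisfies $s(Q)\le1-\theta$. Covers by loose multisets can be rounded at constant cost. The one-dimensional part of the argument follows Fernandez de la Vega and Lueker [8].

**Lemma 8.** *If $J\subseteq I$ has a fractional cover of weight $W$ by $\theta$-loose multisets, then $J$ can be packed into at most $W+C_1(\theta)$ bins, where $C_1(\theta)$ depends only on $\theta$.*

*Proof.* Let $m:=\lceil2/\theta\rceil$ and $\eta:=1/m$. By Lemma 2(e), every multiset with $s(Q)\le1-\theta$ satisfies $\ell_{j/m}(v(Q))\le(1+\eta)(1-\theta)\le1-\eta$ for some $j$. Apply Lemma 7 with $p_{ij}=\ell_{j/m}(v_i)$ and $\kappa_j=1-\eta$. For the singletons, use an additional index $0$ with $p_{i0}=\kappa_0=1$. We obtain sets $J_0,\dots,J_m$ with $\sum_jW_j\le W+m+1$. The items of $J_0$ are packed alone, into $|J_0|\le W_0$ bins.

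Fix $j\ge1$. By Lemma 2(a) and (e), every set of total size at most $1$ with respect to the $p_{ij}$ is a pattern. Round the sizes exceeding $\eta$ up to multiples of $\eta^2$. An admissible multiset contains fewer than $1/\eta$ such items, so their rounded sizes add up to at most $1$. There are at most $m^2$ rounded sizes. Their Gilmore–Gomory relaxation thus has value at most $W_j$ and a basic optimal solution with at most $m^2$ positive variables. Rounding it up packs these items into at most $W_j+m^2$ bins.

Add the other items of $J_j$ by first fit. If this opens a new bin, then all bins but one are filled to more than $1-\eta$. As the total size is at most $(1-\eta)W_j$, at most $W_j+1$ bins are used in that case. The claim follows with $C_1(\theta)=m^3+m+1$. □

We can now state the main result.

**Theorem 9.** *There is an absolute constant $C$ such that every instance with $\varepsilon\in(0,1/2)$ satisfies*
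$$OPT\le\tfrac43\,z_{LP}+C.$$
*Hence the asymptotic gap of $z_{LP}$ is exactly $4/3$ for every such $\varepsilon$.*

The proof is given in Appendix A, and its idea is as follows. Most patterns become loose after we remove a part of load at most $0.3$, and covering this part costs one third of a bin. The exceptions consist of two or three big items and very little else. A matching argument places enough of these pairs and triples into bins of their own. The remaining items then have a loose cover, and Lemma 8 applies.

**Remark 10.** *The constant $C$ produced by the proof is very large, and we have not tried to reduce it. Some positive constant is necessary: $k+1$ deterministic items of size $1/k$ have $OPT=2$ and $z_{LP}=1+1/k$.*

## 4. Instances of Finite Resolution

The types in Theorem 5 approach each other as $m$ grows, whereas measured data have a limited number of digits. We therefore ask how large the gap can be for a given precision. In this section $\varepsilon$ is fixed, and constants may depend on it.

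**Definition 4.** *An instance or a family of types has resolution $D\in\mathbb N$ if all its means and variances are integer multiples of $1/D$.*

The total mean and variance of a multiset are then $X/D$ and $Y/D$ with $(X,Y)\in\mathbb Z_+^2$. Condition (1) becomes
$$X+q\sqrt{DY}\le D. \tag{4}$$

### 4.1. A Linearization by Knapsack Constraints

As noted in [15, Remark 5], (4) cannot be replaced by a single knapsack constraint. It can be replaced by a disjunction of such constraints. The count below is Jarník's argument for convex lattice polygons [14]; see [1] for the related theory of integer hulls.

**Lemma 11.** *Let $L:=D+D/q^2+2$. There are $m\le2L^{2/3}$ triples of integers $\alpha_j,\beta_j\ge1$ and $0\le\kappa_j\le L^2$ such that $(X,Y)\in\mathbb Z_+^2$ satisfies (4) if and only if $\alpha_jX+\beta_jY\le\kappa_j$ for at least one $j$.*

*Proof.* The points of $\mathbb R_+^2$ violating (4) form a convex set, because the left-hand side is concave. Let $H$ be the convex hull of the lattice points in this set. The lattice points of $H$ are then exactly those violating (4).

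On the axes, the first such points are $(D+1,0)$ and $(0,Y_0)$, where $Y_0:=\lfloor D/q^2\rfloor+1$. Increasing a coordinate preserves a violation. Hence $H$ is a polyhedron bounded by two rays on the axes and a convex lattice path from $(0,Y_0)$ to $(D+1,0)$.

The edges of this path have distinct vectors $(\beta_j,-\alpha_j)$ with positive integers $\alpha_j,\beta_j$, and $\sum_j(\alpha_j+\beta_j)=D+1+Y_0\le L$. At most $L^{2/3}$ of these vectors satisfy $\alpha_j+\beta_j\le L^{1/3}$, and there are at most $L^{2/3}$ others.

Let $\kappa_j+1$ be the value of $\alpha_jX+\beta_jY$ on edge $j$. It is an integer between $1$ and $L^2$. A point of $\mathbb R^2_+$ lies in $H$ if and only if $\alpha_jX+\beta_jY\ge\kappa_j+1$ for all $j$, and the claim follows by integrality. □

### 4.2. The Additive Gap

The next lemma gives a construction of the same order.

**Lemma 12.** *There is a constant $c>0$ such that, for every sufficiently large $D$, some separated family of resolution $D$ has at least $cD^{2/3}$ types.*

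*Proof.* Put $R:=(q^2D/2)^{1/3}$ and $\phi(X):=(D/2-X)^2/R^3$. We use types with mean $X/D$ and variance $\lfloor\phi(X)\rfloor/D$, where $X$ is an integer in $[0.4D,\,0.5D]$. Let $f(X)$ be the fractional part of $\phi(X)$.

By (4), two items of types $X$ and $X'$ fit together if and only if
$$\frac{\lfloor\phi(X)\rfloor+\lfloor\phi(X')\rfloor}{2}\le\phi\Big(\frac{X+X'}2\Big)=\frac{\phi(X)+\phi(X')}2-\frac{(X-X')^2}{4R^3}.$$
Equivalently,
$$(X-X')^2\le2R^3\big(f(X)+f(X')\big). \tag{5}$$
This always holds for $X=X'$. It fails if $f(X),f(X')\le3/R$ and $|X-X'|\ge4R$. It thus suffices to find $\Omega(R^2)$ integers $X\in[0.4D,\,0.5D]$ with $f(X)\le3/R$ and mutual distances at least $4R$.

Consider a reduced fraction $r/t$ with
$$\frac1{5q^2}\le\frac rt\le\frac2{5q^2},\qquad \frac R2<t\le R. \tag{6}$$
The parabola $\phi$ has slope $-r/t$ at the point $\xi:=D/2-rR^3/(2t)\in[0.4D,\,0.45D]$. Therefore
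$$\phi(X)=\Big[\phi(\xi)+\frac rt\,\xi-\frac rt\,X\Big]+\frac{(X-\xi)^2}{R^3}.$$
Let $X$ run through the $t$ integers in $[\xi,\xi+t)$. Modulo $1$, the number $rX/t$ then runs through all multiples of $1/t$. For one of these $X$, the bracket has fractional part less than $1/t<2/R$. The last term lies in $[0,1/R]$, so $f(X)\le3/R$. Moreover, $X\le0.5D$ if $D$ is large.

It remains to count the fractions (6). By Möbius inversion, the denominator $t$ contributes $\varphi(t)/(5q^2)+\mathcal O(d(t))$ of them, where $\varphi$ is Euler's function and $d$ counts divisors. We have
$$\sum_{t\le R}\varphi(t)=\frac{3R^2}{\pi^2}+\mathcal O(R\log R),\qquad\sum_{t\le R}d(t)=\mathcal O(R\log R),$$
see [12, Ch. XVIII]. Hence there are $\Omega(R^2)$ such fractions.

Two of them differ by at least $1/R^2$, so their points $\xi$ differ by at least $R/2$. Keep every tenth fraction in increasing order. The remaining points $\xi$ are at least $5R$ apart, and the corresponding integers $X$ are at least $4R$ apart. □

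For the upper bound we use the theorem of Hoberg and Rothvoss [13, Theorem 2]: a BPP instance whose Gilmore–Gomory relaxation, with repetitions allowed, has value $z$ can be packed into $z+\mathcal O(\log(2+z))$ bins.

**Theorem 13.** *For every $\varepsilon\in(0,1/2)$ there are constants $c_1,c_2>0$ such that, for all sufficiently large $D$,*
$$c_1D^{2/3}\le\sup\,(OPT-z_{LP})\le\sup\,(OPT-z_{CS})\le c_2D^{2/3}\log D.$$
*The suprema range over all instances of resolution $D$, with any number of items.*

*Proof.* The first inequality follows from Lemmas 4 and 12, and the second from $z_{CS}\le z_{LP}$.

For the third, take the constraints of Lemma 11 and the integer sizes $p_{ij}:=D(\alpha_j\mu_i+\beta_j\sigma_i^2)$. A multiset is feasible exactly when it is $j$-admissible for some $j$. Lemma 7 therefore splits $I$ into BPP instances $J_1,\dots,J_m$ whose relaxations have total value at most $z_{CS}+m$.

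The instance $J_j$ has at most $\kappa_j\le L^2$ distinct sizes. Its relaxation thus has a basic optimal solution with at most $L^2$ positive variables. Use the integer parts of these variables as bins. The remaining items are covered by the fractional parts, whose sum is at most $L^2$. By [13], packing them exceeds this sum by $\mathcal O(\log L)$ bins. Altogether, $OPT\le z_{CS}+\mathcal O(m\log L)$, and $m\le2L^{2/3}$ proves the claim. □

**Remark 14.** *Lemma 12 has two further consequences.*

- *The order $D^{2/3}$ in Lemma 11 is optimal. Double the lattice points of a separated family. The resulting points satisfy (4), while the midpoint of any two of them is a lattice point violating (4). Hence no two of them can satisfy the same linear inequality of an exact disjunction.*
- *The ratio $4/3$ is attained by instances with $D=\mathcal O(z_{LP}^{3/2})$. By Theorem 13, however, $OPT/z_{LP}\to1$ whenever $z_{LP}\to\infty$ and $D=o\big((z_{LP}/\log z_{LP})^{3/2}\big)$.*

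## 5. Conclusions

For normally distributed item sizes and $0<\varepsilon<1/2$, the pattern relaxation of the SBPP has asymptotic gap exactly $4/3$. Allowing repeated items raises the gap to $2$, so this modeling decision matters much more than for the BPP. For fixed $\varepsilon$, both relaxations remain asymptotically exact on data of fixed resolution $D$, where the worst additive gap is $D^{2/3+o(1)}$.

Two questions remain open. We do not know whether the logarithm in Theorem 13 can be removed. Moreover, the instances of Lemma 4 are repaired by odd-set inequalities, and it would be interesting to know the exact asymptotic gap after these inequalities have been added.

## Appendix A. Theoretical Background for Theorem 9

We first prove a rounding lemma for matchings. Comparisons between fractional and integral hypergraph matchings are classical, see [9]. Here the matching must also respect quotas on classes of vertices. We handle the quotas by counting tight constraints at a vertex of a polytope, as is common for problems with few side constraints [11].

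**Definition 5.** *Let a finite set $V$ be partitioned into at most $K$ classes $V_\tau$, each of which consists only of medium or only of large elements. A subset of $V$ is called critical of type 1 if it consists of two large elements, of type 2 if it consists of one large and one medium element, and of type 3 if it consists of three medium elements.*

**Lemma 15.** *Let $\mathcal H$ be a family of critical sets with weights $x_e\ge0$ such that $\sum_{e\ni i}x_e\le1$ for all $i\in V$. Let $\omega_r$ be the total weight of type $r$, and put*
$$\omega:=\omega_1+\omega_2+\omega_3,\qquad h_\tau:=\sum_{e\in\mathcal H}x_e\,|e\cap V_\tau|.$$
*Then there is a family $M\subseteq\mathcal H$ of pairwise disjoint sets, $m_r$ of which have type $r$, such that*

*(i) $M$ covers at most $h_\tau$ elements of each class $V_\tau$,*

*(ii) $|M|\le\omega$,*

*(iii) $m_1+\frac12(m_2+m_3)\ge\frac23\omega_1+\frac16(\omega_2+\omega_3)-2K$.*

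*Proof.* Write $h_\tau=h'_\tau+h''_\tau$ for the contributions of the pairs and the triples.

**Step 1: Choosing pairs.** Regard the pairs in $\mathcal H$ as the edges of a graph. Put $w_e:=1$ for type 1 and $w_e:=1/3$ for type 2. For a vector $y$ on the edges, let $d_y(i):=\sum_{e\ni i}y_e$. Choose a vertex $y$ of the polytope
$$y\ge0,\qquad d_y(i)\le1\quad(i\in V),\qquad\sum_{i\in V_\tau}d_y(i)\le h'_\tau\quad\text{for all }\tau$$
that maximizes $w^\top y$. The restriction of $x$ to the pairs lies in this polytope, so $w^\top y\ge\omega_1+\omega_2/3$.

Let $F$ be the set of edges with $0<y_e<1$. Among their endpoints, let $T$ contain those with $d_y(i)=1$, and let $N$ contain the others. We have $|F|\le|T|+K$. Otherwise, some nonzero vector supported on $F$ would have degree zero on $T$ and degree sum zero on every class. Small multiples of it could be added to and subtracted from $y$, so $y$ would not be a vertex.

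Every element of $T$ lies on at least two edges of $F$. Hence $2|T|+|N|\le2|F|\le2|T|+2K$, which gives $|N|\le2K$. Obtain $y'$ from $y$ by setting all edges meeting $N$ to zero. Then $w^\top y'\ge w^\top y-2K$, and all endpoints of edges in the support of $y'$ satisfy $d_y(i)=1$.

By Edmonds' theorem [6], a nonnegative edge vector is a convex combination of matchings if all its degrees are at most $1$ and its sum inside every odd vertex set $U$ is at most $(|U|-1)/2$. The vector $\frac23y'$ meets these conditions, since $|U|/3\le(|U|-1)/2$ for $|U|\ge3$. Thus the support of $y'$ contains a matching $M'$ with
$$m_1+\tfrac13m_2\ge\tfrac23\left(\omega_1+\tfrac13\omega_2-2K\right). \tag{A.1}$$
It covers only elements with $d_y(i)=1$, and therefore at most $h'_\tau$ elements of $V_\tau$. Summing over the classes gives $|M'|\le\omega_1+\omega_2$.

**Step 2: Adding triples.** Let $M''$ be an inclusion-maximal family of triples from $\mathcal H$ that are disjoint from each other and from the pairs in $M'$, and that cover $k''_\tau\le h''_\tau$ elements of each class. Summing over the classes gives $m_3\le\omega_3$.

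Call a class *saturated* if $k''_\tau>h''_\tau-3$. By maximality, every triple of $\mathcal H$ belongs to at least one of the following groups:

- Triples meeting a pair of $M'$. Their weight is at most $m_2$, because $M'$ covers exactly $m_2$ medium elements.
- Triples meeting a saturated class. Their weight is at most the sum of $h''_\tau<k''_\tau+3$ over the saturated classes.
- Triples containing an element of an unsaturated class that is covered by $M''$. Their weight is at most the sum of $k''_\tau$ over the unsaturated classes.

Since $\sum_\tau k''_\tau=3m_3$, we obtain
$$\omega_3\le m_2+3m_3+3K. \tag{A.2}$$

**Step 3: Combining both families.** The family $M:=M'\cup M''$ satisfies (i) and (ii). By (A.1) and (A.2),
$$m_1+\tfrac12(m_2+m_3)=\left(m_1+\tfrac13m_2\right)+\tfrac16(m_2+3m_3)\ge\tfrac23\omega_1+\tfrac29\omega_2+\tfrac16\omega_3-\tfrac{11}6K,$$
which implies (iii). □

*Proof of Theorem 9.* Put $\delta:=1/400$. Call item $i$ *small* if $s_i\le0.3$, *medium* if $0.3<s_i\le0.4$, and *large* if $s_i>0.4$. Let $V$ be the set of medium and large items. Fix an absolute constant $\rho>0$ with
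$$\sqrt{1-\delta}+\sqrt{s(3\rho,3\rho)}\le\sqrt{1-\delta/2}. \tag{A.3}$$
All vectors $v_i$ lie in $[0,1]^2$. Partition this square into $\lceil1/\rho\rceil^2$ cells of side at most $\rho$. The medium items of one cell form a class, and so do its large items. There are at most $K:=2\lceil1/\rho\rceil^2$ classes.

Let $x$ be an optimal solution of (2). Split each pattern $P$ into its *core* $B:=P\cap V$ and its small part $S:=P\setminus V$. Lemma 2(d) gives $\sum_{i\in P}s_i\le1$. Hence $|B|\le3$, a core of three items consists of medium items, and every item of a core with $|B|\ge2$ has $s_i<0.7$.

We call $P$ *critical* if $B$ is a critical set and $\sum_{i\in S}s_i<\delta$. Note that, by Lemma 2(b), every set $A$ of items satisfies
$$s(A)\le\tfrac43\sum_{i\in A}s_i. \tag{A.4}$$

**Step 1: Non-critical patterns.** We replace each non-critical pattern $P$ by $\delta$-loose multisets of total weight at most $\frac43x_P$ that give every item of $P$ coverage exactly $x_P$.

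- **Case 1:** $\sum_{i\in S}s_i\ge\delta$. Choose an inclusion-minimal set $A\subseteq S$ with $\sum_{i\in A}s_i\ge\delta$. Either $A$ is a single small item, or minimality gives $\sum_{i\in A}s_i<2\delta$. Using (A.4) in the latter case, we get $s(A)\le0.3$. By Lemma 2(d), $s(P\setminus A)\le1-\delta$. We use $P\setminus A$ with weight $x_P$, and $3A$, whose load is at most $0.9$, with weight $x_P/3$.
- **Case 2:** $\sum_{i\in S}s_i<\delta$. By (A.4), $s(3S)\le4\delta$, and we use $3S$ with weight $x_P/3$. As $P$ is not critical, $B$ is empty, a single item, or a pair of medium items $i,i'$. A single item is used with weight $x_P$. For a pair we use $\{i,i\}$ and $\{i',i'\}$, each with weight $x_P/2$ and load at most $0.8$.

**Step 2: The cores of the critical patterns.** Let $\mathcal H$ be the family of cores of critical patterns. Give each $e\in\mathcal H$ the total weight of the critical patterns with core $e$. Apply Lemma 15 and keep its notation, so that $\omega$ is the total weight of all critical patterns. Every member of $M$ is a pattern and receives a bin of its own. Let $k_\tau\le h_\tau$ be the number of items of $V_\tau$ packed in this way.

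For each class with $h_\tau>k_\tau$, pick an item $i_\tau\in V_\tau$ that belongs to a member of $\mathcal H$. Its load is below $0.7$. If the class is large, introduce the multiset $\{i_\tau\}$ with weight $h_\tau-k_\tau$. If it is medium, introduce $\{i_\tau,i_\tau\}$ with weight $(h_\tau-k_\tau)/2$. These *spare* multisets have load at most $0.8$.

To compute their total weight $\Lambda$, count a large item as $1$ and a medium item as $1/2$. A critical set then counts $2$ if it has type 1, and $3/2$ otherwise. Hence
$$\Lambda=2(\omega_1-m_1)+\tfrac32(\omega_2+\omega_3-m_2-m_3).$$
Together with Lemma 15(iii), this gives
$$|M|+\Lambda=2\omega_1+\tfrac32(\omega_2+\omega_3)-m_1-\tfrac12(m_2+m_3)\le\tfrac43\omega+2K.$$
Add the empty multiset as a further spare multiset, with the weight that turns this inequality into an equation. By Lemma 15(ii), the spare multisets now have total weight at least $\omega/3$.

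**Step 3: The small parts of the critical patterns.** These parts receive their original coverage from the multisets $3S$ with weights $x_P/3$. The total weight of these multisets is $\omega/3$, and each has load at most $4\delta=0.01$ by (A.4). After splitting weights where necessary, we can therefore merge each of them with a spare multiset of the same weight. This adds no weight. By Lemma 2(c), a merged multiset has load at most
$$\left(\sqrt{0.8}+0.1\right)^2<0.99<1-\delta.$$

**Step 4: Covering the unpacked items.** Let $J$ be the set of items not covered by $M$. Steps 1–3 have produced $\delta$-loose multisets of total weight
$$W\le\tfrac43(z_{LP}-\omega)+\tfrac43\omega+2K-|M|=\tfrac43z_{LP}+2K-|M|.$$
Every small item has coverage exactly $1$. The coverages of the items in $V_\tau$ add up to
$$(|V_\tau|-h_\tau)+(h_\tau-k_\tau)=|V_\tau\cap J|.$$

Discard the multisets of weight zero. In all others, replace each occurrence of an item of $V_\tau$ by a uniformly random item of $V_\tau\cap J$. By the last equation, this set is nonempty whenever such an occurrence exists. Distribute the weight of each multiset over the outcomes according to their probabilities. Every item of $J$ now has coverage exactly $1$, so we have a fractional cover of $J$ of weight $W$.

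Singletons remain singletons. Any other multiset had load at most $1-\delta$, so by Lemma 2(d) it contained at most three occurrences of items from $V$. Each coordinate of its vector has therefore increased by at most $3\rho$. By Lemma 2(c) and (A.3), all outcomes are $\delta/2$-loose.

**Step 5: Rounding.** Lemma 8 packs $J$ into at most $W+C_1(\delta/2)$ bins. Adding the $|M|$ bins from Step 2 gives
$$OPT\le\tfrac43z_{LP}+2K+C_1(\delta/2).$$
Neither $K$ nor $\delta$ depends on the instance or on $\varepsilon$. By Theorem 5, the factor $4/3$ cannot be lowered. □
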